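# Diversity-aware clustering with many groups: a complexity trichotomy and tight parameterized approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity-aware clustering asks for $k$ cluster centers subject to lower and upper quotas on $t$ intersecting groups. No approximation is possible in fixed-parameter time with respect to $k$, whereas tight approximations are known with respect to $k+t$. However, a few attributes can generate a very large number of groups. We determine exactly which types of attributes can be combined without losing tractability.

For every hereditary class of group systems, instances with $\ell\ge3$ attributes from the class fall into one of three cases. If the class has boundedly many membership patterns, constant factors are achievable in polynomial time. If it has unboundedly many but avoids four explicit obstructions, every approximation is NP-hard, yet fixed-parameter time in $k+\ell$ suffices for the optimal ratios $1+\frac2e+\epsilon$, $1+\frac8e+\epsilon$ and $3$ for $k$-median, $k$-means and $k$-supplier, for any number of groups. For all other classes, every approximation is W[1]-hard, even on the line. The algorithms depend on a new parameter, the interlock number, which is the most general replacement for $t$ that stays bounded when attributes are combined.

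## 1 Introduction

Representation requirements are usually stated in terms of a few attributes, such as gender, residence, occupation and age. These attributes are of different types. Gender takes few values. Residence is hierarchical, with municipalities inside regions. Age is ordered, and a requirement may concern everyone below a threshold or everyone within a band. A person may also speak several languages or belong to several associations. Together, a handful of attributes can define thousands of intersecting groups.

Choosing a committee that respects such requirements and stays close to the population is a clustering problem. The committee members are the $k$ centers, each of the $t$ groups has a lower and an upper quota, and quality is measured by the $k$-median, $k$-means or $k$-supplier objective.

Thejaswi, Gadekar, Ordozgoiti and Gionis [1] describe two extremes of this problem. For arbitrary groups, no approximation is possible in time $f(k)n^{O(1)}$ under standard assumptions. When $t$ is also a parameter, the median and means objectives can be approximated as well as without quotas, but the running time contains a factor $2^{tk}$. The first result uses groups that encode an arbitrary graph, and the second is lost as soon as one attribute has many values. This leaves a basic question: *which types of attributes can be intersected without making the problem intractable?*

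We answer this question for every attribute type that is closed under discarding groups and under discarding or duplicating individuals. Our contributions are as follows.

- We introduce the *interlock number* of a group system, and show that it is bounded on a class exactly when the class avoids four patterns (Lemma 4.4).
- If a class contains one of the patterns, three attributes from it make every approximation W[1]-hard with respect to $k$ (Theorem 4.5).
- We obtain the ratios $1+\frac2e+\epsilon$, $1+\frac8e+\epsilon$ and $3$ with $k$ and the interlock number as parameters. All quotas are met and $t$ is unrestricted (Theorems 5.5 and 5.6). We also obtain the ratio $1-\frac1e-\epsilon$ for monotone submodular committee scores (Theorem 5.4).
- These results give a trichotomy (Theorem 3.2). They also show that no parameter that behaves well under combining attributes can cover more instances than the interlock number (Corollary 5.7).

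Section 2 reviews earlier work, and Section 3 gives the definitions and the trichotomy. Section 4 contains the complexity results and Section 5 the algorithms. Sections 6 and 7 discuss limitations and conclude.

## 2 Related work

Diversity-aware $k$-median was introduced in [2]. Tight approximations in $k+t$ were obtained in [3] for lower quotas and in [1] for two-sided quotas, building on the leader-guessing method of Cohen-Addad et al. [4]. Gadekar et al. [5] obtained the ratio $3$ for $k$-supplier with the same parameters. Gadekar and Thejaswi [6] showed that inapproximability persists when feasible solutions are easy to find. For disjoint groups, all three objectives admit constant factors in polynomial time; see [1, Section 4.1]. Without quotas, a recent preprint achieves $1+\frac2e+\epsilon$ for $k$-median in polynomial time [7].

Structured group systems have been studied one family at a time. Bredereck et al. [8] consider committees with several layers of disjoint or laminar labels. Chatterjee et al. [9] study domination and set cover with quotas, including the case where each facility lies in few groups. Bringmann et al. [10] show that bounded VC-dimension does not make hitting set fixed-parameter tractable.

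The closest algorithmic result is due to Inamdar [11], who gives a parameterized $(1-\frac1e-\epsilon)$-approximation for submodular maximization over matroid intersections and matchoids, with applications to clustering. Quotas on a laminar family describe the bases of a matroid, so that work already handles a bounded number of laminar attributes, with a much better running time than ours. Our constraints need not come from boundedly many matroids: upper quotas on the edges of a large star are an example. Section 5.3 follows Inamdar's discretization of the continuous greedy algorithm [12]. Our new algorithmic ingredient is a construction of candidate sets that uses no matroid structure.

Candidate sets are relatives of representative families [13]. Our construction borrows from the use of homogeneous sequences and sample vertices in algorithmic model theory [14], and from the use of ladder-like obstructions for domination problems [15].

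## 3 Diversity-aware clustering problems

**Problem 1 (Diversity-aware clustering).** The input consists of clients $C$ and facilities $F$ in a metric space with distance $d$, groups $G_1,\dots,G_t\subseteq F$ with quotas $\alpha_i,\beta_i\in\{0,\dots,k\}$, and an integer $k\ge1$. A set $S\subseteq F$ is *feasible* if $|S|=k$ and $\alpha_i\le|S\cap G_i|\le\beta_i$ for all $i$. The problems Div-$k$-Median, Div-$k$-Means and Div-$k$-Supplier ask for a feasible set minimizing $\sum_c d(c,S)$, $\sum_c d(c,S)^2$ and $\max_c d(c,S)$, respectively.

The following problem isolates the interaction between the quotas and the metric.

**Problem 2 (List satisfiability).** Given groups, quotas and lists $L_1,\dots,L_k\subseteq F$, find $x_i\in L_i$ such that $\{x_1,\dots,x_k\}$ is feasible.

We write $n$ for the input size, and FPT$(p)$ for running time $f(p)n^{O(1)}$ with $f$ computable. The groups form a 0/1 matrix with one row per group and one column per facility. We identify a row with its group, and write $r(x)=1$ if row $r$ contains $x$.

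**Definition 1 (Attributes).** A class $\mathcal M$ of 0/1 matrices is *hereditary* if it is closed under deleting, repeating and permuting rows and columns. An instance *has $\ell$ attributes from $\mathcal M$* if its rows can be divided into $\ell$ families, each forming a matrix in $\mathcal M$.

No relation between different attributes is assumed, and our algorithms do not need to know the division.

**Definition 2 (Interlock).** Pairs of facilities $(a_1,b_1),\dots,(a_m,b_m)$ form an *interlock* of length $m$ if for all $i\ne j$ some row $r$ satisfies
$$r(a_i)=r(b_j)\ne r(a_j)=r(b_i).$$
The *interlock number* $\iota(M)$ is the largest length of an interlock in $M$.

Thus each of the two pairs contributes one member to $r$, whereas after exchanging partners they contribute two and zero.

We call a class *tame* if $\iota$ is bounded on it, and *wild* otherwise. We call it *bounded* if its matrices have a bounded number of distinct columns.

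**Observation 3.1.**

(a) A matrix with $t$ rows has $\iota\le2^t$, and every bounded class is tame.

(b) A laminar family has $\iota\le3$.

(c) If the rows of $M$ are divided into $\ell$ families with $\iota\le h$ each, then $\iota(M)$ is less than the $\ell$-color Ramsey number for cliques of size $h+1$.

*Proof.* For (a), the facilities $a_i$ have distinct columns. For (c), color each pair $\{i,j\}$ by a family containing a suitable row.

For (b), represent the family by a tree whose edges are the groups and whose nodes hold the facilities. Consider the directed paths from $a_i$ to $b_i$. Any two share an edge and traverse their common subpath in opposite directions. By the Helly property of trees, all the paths contain a common node $v$. For any two of them, one leaves $v$ by the edge on which the other enters, and they do not enter by the same edge. So each path leaves by the entering edge of at most one other, which gives $\binom m2\le m$. ∎

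We can now state the classification. Throughout, "any factor" means any factor computable in polynomial time from the number of points.

**Theorem 3.2 (Trichotomy).** *Let $\mathcal M$ be hereditary and fix $\ell\ge3$. Consider the three problems on instances with $\ell$ attributes from $\mathcal M$.*

1. *If $\mathcal M$ is bounded, they have polynomial-time constant-factor approximations.*
2. *If $\mathcal M$ is tame but not bounded, they are NP-hard to approximate to any factor. For every $\epsilon>0$, they have approximations with ratios $1+\frac2e+\epsilon$, $1+\frac8e+\epsilon$ and $3$, respectively, in time FPT$(k+\ell)$. The first two algorithms are randomized.*
3. *If $\mathcal M$ is wild, they are W[1]-hard to approximate to any factor, with respect to $k$.*

## 4 Computational complexity

All our lower bounds go through list satisfiability.

**Observation 4.1.** An approximation algorithm with any factor, for any of the three objectives, decides Problem 2 on the same groups when the lists partition $F$. It suffices that the algorithm works on the real line with $C=F$.

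*Proof.* We may assume that the lists are nonempty. Let $\rho\ge1$ be the factor and put $\Lambda=\rho|F|+2$. Place the members of $L_i$ at distinct points of $[i\Lambda,i\Lambda+1]$. A set with one member from each list costs at most $|F|$. Every other $k$-set misses a list and costs more than $\rho|F|$. ∎

### 4.1 Polynomial-time approximability

The polynomial-time boundary follows from standard arguments.

**Proposition 4.2.** If $\mathcal M$ is bounded and $\ell$ is fixed, the three problems have polynomial-time constant-factor approximations.

*Proof.* If the matrices in $\mathcal M$ have at most $c$ distinct columns, the instance has at most $c^\ell$. Enumerate the at most $(k+1)^{c^\ell}$ ways to prescribe the number of centers with each column. Each prescription that satisfies the quotas is an instance with disjoint groups and exact requirements. Apply a constant-factor algorithm for that case [1, Section 4.1] and keep the best solution. ∎

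**Proposition 4.3.** If $\mathcal M$ is hereditary and not bounded, the three problems are NP-hard to approximate to any factor with two attributes from $\mathcal M$.

*Proof.* A 0/1 matrix with sufficiently many distinct columns contains, after permutation, a $k\times k$ identity matrix, its complement, or the triangular matrix with ones on and below the diagonal [16]. So $\mathcal M$ contains one of these three families in all sizes. In each case, exact quotas can force a $k$-set to contain one facility with each of the $k$ columns.

Take an instance of three-dimensional matching on three sets of size $k$. Represent a triple $(u,v,w)$ by a facility in list $L_w$, with column $u$ in the first attribute and column $v$ in the second. The solutions of Problem 2 are the perfect matchings. Now apply Observation 4.1. ∎

### 4.2 Four unavoidable patterns

The patterns of size $m$ have facilities $a_1,\dots,a_m,b_1,\dots,b_m$ and the following groups, where $s,s'\in[m]$:

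$$
\begin{aligned}
\mathsf P_1:&\quad \{a_s,b_{s'}\},\\
\mathsf P_2:&\quad \{a_s\}\cup\{b_j:j\ne s\},\\
\mathsf P_3:&\quad \{a_s\}\cup\{b_j:j<s\},\\
\mathsf P_4:&\quad \{a_j:j\ge s\}\cup\{b_j:j<s\}.
\end{aligned}
$$

A class *contains* a pattern if it includes the pattern's matrices of all sizes, or their complements of all sizes.

**Lemma 4.4.** A hereditary class is wild if and only if it contains one of the four patterns.

*Proof.* In each pattern and for $i<j$, some group contains $a_j,b_i$ and avoids $a_i,b_j$. So the patterns and their complements have interlocks of length $m$.

Conversely, take a very long interlock, with a row $r_{ij}$ for each $i<j$. Color each triple of indices by the entries of its three rows on its six facilities, and pass to a large homogeneous set. After complementing the matrix if necessary, there are constants $u_0,u_1,u_2,v_0,v_1,v_2$ such that every $r_{ij}$ has these entries:

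| | $l<i$ | $l=i$ | $i<l<j$ | $l=j$ | $l>j$ |
|---|---|---|---|---|---|
| $r_{ij}(a_l)$ | $u_0$ | 0 | $u_1$ | 1 | $u_2$ |
| $r_{ij}(b_l)$ | $v_0$ | 1 | $v_1$ | 0 | $v_2$ |

Call a line of this table *active at $i$* if its first three entries are not all equal, and *active at $j$* if its last three are not all equal.

Suppose some line is active at $i$ and some line, possibly the same, is active at $j$. Let $A$ consist of the facilities of the former line with indices in the first half. Let $B$ consist of those of the latter line with indices in the second half. Let $i$ range over the first half and $j$ over the second.

The trace of $r_{ij}$ on $A$ depends only on $i$. It ranges over all singletons, all complements of singletons, or all segments at one end of the order; in the last case we discard one end element to obtain both trivial segments. The same holds independently for $B$ and $j$. Up to complementing and exchanging $A$ and $B$, there are four possibilities:

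- singletons on both sides give $\mathsf P_1$;
- singletons and their complements give $\mathsf P_2$;
- singletons and segments give $\mathsf P_3$;
- segments on both sides give $\mathsf P_4$.

Next suppose no line is active at $i$. Then $u_1=0$ and $v_1=1$. Fix $i$ to be the first index and delete $a_i,b_i$. The values $(u_2,v_2)=(0,1),(0,0),(1,0)$ give $\mathsf P_2,\mathsf P_3,\mathsf P_4$, respectively. The value $(1,1)$ gives the complement of $\mathsf P_3$, with $a$ and $b$ exchanged. If no line is active at $j$, reverse the order and exchange $a$ and $b$ to reach the same case.

One of the finitely many outcomes occurs in unbounded sizes, and hence in all sizes. ∎

### 4.3 Parameterized complexity

Each pattern can compare a number carried by one center with a number carried by another. We arrange such comparisons in a circulation, which forces all of them to be equalities.

**Theorem 4.5.** *If $\mathcal M$ is hereditary and wild, the three problems are W[1]-hard to approximate to any factor with respect to $k$, even with three attributes from $\mathcal M$, on the line, and with $C=F$. If $\mathcal M$ contains $\mathsf P_1$, one attribute suffices.*

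*Proof.* We reduce from Multicolored Clique, which is W[1]-hard [17]. Let the color classes be $V_1,\dots,V_q$ with $q\ge3$, each identified with $\{0,\dots,N-1\}$.

**The lists.** For each pair $\{i,j\}$ of colors, create an *entry node*, an *exit node*, and an *inner arc* from the former to the latter. For each color $i$, order the pairs containing $i$ cyclically, and add an *$i$-arc* from the exit node of each pair to the entry node of the next. There are $k=q(q-1)$ nodes.

Each node of $\{i,j\}$ has its own list, with one facility for each edge $(u,v)\in V_i\times V_j$. This facility has a label on each arc at its node: $uN^i$ on the $i$-arc, $vN^j$ on the $j$-arc, and $uN^i+vN^j$ on the inner arc. Its labels on entering arcs and on leaving arcs have the same sum.

Choose one facility from each list, and suppose that on every arc the label at the tail is at most the label at the head. The sum of all tail labels equals the sum of all head labels, so equality holds on every arc. The inner arcs then force both nodes of a pair to choose the same edge. The $i$-arcs force all these edges to use the same vertex of $V_i$. The choice therefore describes a multicolored clique. Conversely, a clique gives a choice with equality on every arc.

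**The attributes.** The underlying multigraph is bipartite and 3-regular, so its arcs split into three perfect matchings of $W=k/2$ arcs. Each matching becomes one attribute, built from a pattern supplied by Lemma 4.4. Quotas $[\alpha,\beta]$ on a group are equivalent to quotas $[k-\beta,k-\alpha]$ on its complement, so we may assume that the pattern is not complemented.

Give the arcs of the matching consecutive intervals of indices $I_1<\dots<I_W$. The interval $I_w$ has one index for each label occurring on arc $w$, in increasing order of label. It has at most $N^2$ indices. A facility whose label has index $s$ receives column $a_s$ if it is at the tail of the arc, and column $b_s$ if it is at the head.

Consider a choice of one facility per list, with tail index $\sigma_w$ and head index $\tau_w$ on arc $w$. For $s,s'\in I_w$, impose the following upper quotas, and leave all other quotas vacuous. Brackets denote indicators.

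| Pattern and row | Number of chosen members | Upper quota |
|---|---|---|
| $\mathsf P_1$, row $(s,s')$ with $s'<s$ | $[\sigma_w=s]+[\tau_w=s']$ | $1$ |
| $\mathsf P_2$, row $s$ | $W+[\sigma_w=s]-[\tau_w=s]$ | $W$ |
| $\mathsf P_3$, row $s$ | $w-1+[\sigma_w=s]+[\tau_w<s]$ | $w$ |
| $\mathsf P_4$, row $s$ | $W-1+[\sigma_w\ge s]+[\tau_w<s]$ | $W$ |

In each case, all quotas hold if $\sigma_w=\tau_w$ for every $w$. If $\tau_w<\sigma_w$, a quota with $s=\sigma_w$ fails. Thus Problem 2 has a solution exactly when there is a multicolored clique, and Observation 4.1 applies.

Finally, suppose $\mathcal M$ contains $\mathsf P_1$. Give each facility at an entry node its own column $a_s$, and each facility at an exit node its own column $b_{s'}$. Put upper quota $1$ on every pair whose labels disagree on a common arc. This uses a single attribute. ∎

## 5 Parameterized approximation algorithms

Throughout this section the algorithm is given an upper bound $h\ge1$ on the interlock number. For $\ell$ attributes from a fixed tame class, Observation 3.1(c) supplies such a bound.

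It is convenient to work with tuples. For a tuple $\bar y$, let $r(\bar y)$ count its entries in $r$, with multiplicity. A $k$-tuple is *feasible* if these counts satisfy all quotas. To exclude repetitions, add a singleton group with quotas $[0,1]$ for every facility. By Observation 3.1(b,c), we can enlarge $h$ computably so that it remains a valid bound. We say that $x$ *fits* $\bar y\in F^{k-1}$ if $(x,\bar y)$ is feasible.

**Overview.** We first show that every long sequence of facilities contains one that can always be replaced by a later one. The difficulty is to *find* it without enumerating the $n^{k-1}$ choices for the other centers. Our tests examine only one facility outside the sequence at a time. Repeated deletion then yields small candidate sets, over which a greedy algorithm can branch.

### 5.1 Finding a redundant facility

**Lemma 5.1.** There is a computable function $N(k,h,\nu)$ with the following property. Given a sequence of $N(k,h,\nu)$ distinct facilities, one can find in time FPT$(k+h+\nu)$ a member $x$ such that, whenever $x$ fits tuples $\bar y_1,\dots,\bar y_\nu$, some later member fits all of them.

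*Proof.* We pass to successively shorter subsequences using Ramsey's theorem. Write $<$ for the order of the sequence. Put $c=(k+1)^2\,2^{h+2}$. For an integer $m$, to be fixed in Step 2, put
$$\gamma=(h+1)m,\qquad w=c\nu k\gamma.$$
Let $\phi(m)$ be a length that guarantees a homogeneous subsequence of length $2w+1$ in every coloring of the $(\gamma+2)$-element subsequences with $4^c$ colors.

**Step 1: every row becomes a spike or a step.** Color a quadruple $u<v<u'<v'$ as follows:

- red, if some row has $r(u)=r(v')\ne r(v)=r(u')$;
- blue, if it is not red and some row has $r(u)=r(u')\ne r(v)=r(v')$;
- white, otherwise.

A red subsequence $a_1<\dots<a_{h+1}<b_1<\dots<b_{h+1}$ would give an interlock of length $h+1$. So would a blue one, with the $b_i$ numbered in reverse. Hence, for large enough $N$, there is a white subsequence of any prescribed length.

Let $e_0$ and $e_1$ be its first and last members, and remove them from the sequence. Complement every row containing $e_0$ and adjust its quotas. This affects neither feasibility nor interlocks. No row has entries $0110$ or $0101$ on a quadruple starting at $e_0$ and ending at $e_1$. Therefore, on the remaining sequence:

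- a row with $r(e_1)=0$ has at most one entry $1$, and we call it a *spike*;
- a row with $r(e_1)=1$ is nondecreasing, and we call it a *step*.

For $u<v$, say that $r$ *rises on* $(u,v)$ if $r(u)=0$ and $r(v)=1$. For both shapes,
$$\text{a row that rises on }(u,v)\text{ also rises on }(u',v)\text{ for every }u'<u.\tag{1}$$
In a subsequence $x_0<x_1<\cdots$, a row *rises at position* $p\ge1$ if it rises on $(x_{p-1},x_p)$.

**Step 2: rows of the same kind almost agree.** Let $P$ be a set of at most $h+2$ facilities that includes $e_1$. The *kind* of a row consists of its two quotas and its entries on $P$. There are at most $c$ kinds, and the kind determines whether the row is a spike or a step.

A sequence is *uniform* if the set of kinds of rows rising on $(u,v)$ is the same for all its pairs $u<v$. A facility $y$ *splits* $(u,v)$ if two rows of the same kind rise on $(u,v)$ and differ on $y$.

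We find $P$, a computably bounded $m$, and a uniform subsequence of length $\phi(m)$ such that
$$\text{no facility splits all pairs of an }m\text{-element subsequence.}\tag{2}$$

Set $s_{h+1}=h+1$. For $i=h,\dots,0$, let $m_i$ be a length that guarantees a homogeneous subsequence of length $s_{i+1}$ when pairs are colored with $2^c$ colors, and set $s_i=\phi(m_i)$. Begin with $P=\{e_1\}$ and a uniform subsequence $X_0$ of length $s_0$. This requirement determines $N$.

At stage $i=0,\dots,h$, stop if $X_i$ satisfies (2) with $m=m_i$. Otherwise some facility $y_{i+1}$ splits all pairs of an $m_i$-element subsequence. Add $y_{i+1}$ to $P$, and within that subsequence choose $X_{i+1}$ of length $s_{i+1}$, uniform for the new kinds.

Suppose the procedure never stops, and write $X_{h+1}=(a_1,\dots,a_{h+1})$. For $y\in P$, let $T(y)$ be the set of final kinds that rise on its pairs and have entry $1$ on $y$. For $i<j$, the choice of $y_j$ gives two rows that rise on $(a_1,a_2)$, agree on $y_i$, and differ on $y_j$. Hence $T(y_i)\ne T(y_j)$.

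Rename $y_1,\dots,y_{h+1}$ as $b_1,\dots,b_{h+1}$, in order of nonincreasing $|T(\cdot)|$. For $i<j$ there is a kind in $T(b_i)\setminus T(b_j)$. By uniformity, a row of that kind rises on $(a_i,a_j)$. It contains $a_j,b_i$ and avoids $a_i,b_j$. This is an interlock of length $h+1$, a contradiction. So the procedure stops, and we fix $P$ and $m$.

Uniformity and (2) pass to subsequences. If $y$ splits $(x_{p-1},x_p)$ for $m$ positions $p$ of a subsequence, then by (1) it splits all pairs of the corresponding members $x_p$. Consequently,
$$\text{in every subsequence, each facility splits fewer than }m\text{ positions.}\tag{3}$$

**Step 3: membership becomes almost monotone.** For a kind $\kappa$, call $y$ *$\kappa$-covered at $p$* if some row of kind $\kappa$ rising at $p$ contains $y$. Call it *$\kappa$-missed at $p$* if some such row avoids $y$. We find a subsequence $x_0<\dots<x_{2w}$ in which the following hold for all $y$, $p$ and $\kappa$.

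(A) If $y$ is $\kappa$-missed at $p$, it is $\kappa$-covered at fewer than $\gamma$ later positions.

(B) If $\kappa$ is a kind of steps and $y$ is $\kappa$-covered at $p$, it is $\kappa$-missed at fewer than $\gamma$ earlier positions.

Color each $(\gamma+2)$-element subsequence by the set of kinds for which (A) fails in it and the set for which (B) fails in it. Let $x_0<\dots<x_{2w}$ be homogeneous. A failure in this sequence involves $\gamma+1$ positions. By (1), it persists in the subsequence formed by $x_0$ and the members at those positions. By homogeneity, the same property then fails for the same kind in *every* $(\gamma+2)$-element subsequence.

Suppose (A) fails for $\kappa$. For each $p=1,\dots,\gamma$, consider $x_{p-1},\dots,x_{p+\gamma}$. The failure there must occur at its first position. We obtain a facility $z_p$ and a row $r_p$ of kind $\kappa$ that rises at $p$ and avoids $z_p$, while $z_p$ is $\kappa$-covered at $p+1,\dots,p+\gamma$.

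Select positions in $[1,\gamma]$ from left to right. After selecting $p$, discard the positions split by $z_p$. By (3), we select at least $h+1$ positions. For selected $p<q$, the facility $z_p$ is $\kappa$-covered at $q$ and does not split $q$, so $r_q$ contains it. Thus $r_q$ contains $x_q,z_p$ and avoids $x_p,z_q$. The pairs $(x_p,z_p)$ form an interlock, a contradiction.

Suppose (B)  fails for $\kappa$. In the same way, for each $p=\gamma+1,\dots,2\gamma$ we obtain a facility $z_p$ and a step $r_p$ of kind $\kappa$ that rises at $p$ and contains $z_p$, while $z_p$ is $\kappa$-missed at $p-\gamma,\dots,p-1$.

Select $h+1$ of these positions as before, now from right to left. For selected $p<q$, the facility $z_q$ is $\kappa$-missed at $p$ and does not split $p$, so $r_p$ avoids it. Since $r_p$ is a step, it contains $x_{q-1},z_p$ and avoids $x_{p-1},z_q$. The pairs $(x_{p-1},z_p)$ form an interlock, again a contradiction.

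**Step 4: the middle facility is redundant.** Output $x_w$, and suppose it fits $\bar y_1,\dots,\bar y_\nu$. By uniformity, the same kinds rise at all positions. For each such kind $\kappa$, fix a row $r_\kappa$ rising at $w$.

Call a position $q>w$ *spoiled* if, for some $\kappa$, an entry of one of the tuples is avoided by $r_\kappa$ and is $\kappa$-covered at $q$. By (A), fewer than $c\nu k\gamma=w$ positions are spoiled. Choose an unspoiled $q\in(w,2w]$.

Let $\bar y$ be one of the tuples, and replace $x_w$ by $x_q$. Consider a row $r$ whose count changes, with kind $\kappa$ and quotas $[\alpha,\beta]$. There are three cases.

- *The row is a spike rising at $q$.* Its count increases. Since $q$ is unspoiled, $r_\kappa$ contains every entry of $\bar y$ that $r$ contains. It also contains $x_w$, so $r(x_q,\bar y)\le r_\kappa(x_w,\bar y)\le\beta$.
- *The row is a step rising in $(w,q]$.* Its count increases. By (B) and $w>(k-1)\gamma$, there is a position in $[1,w]$ at which no entry of $\bar y$ contained in $r$ is $\kappa$-missed. A row $r'$ of kind $\kappa$ rising there contains all these entries, and also $x_w$. So $r(x_q,\bar y)\le r'(x_w,\bar y)\le\beta$.
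- *The row is a spike rising at $w$.* Its count decreases. By (A), there is a position in $(w,2w]$ at which no entry of $\bar y$ avoided by $r$ is $\kappa$-covered. A row $r'$ of kind $\kappa$ rising there avoids all these entries, and also $x_w$. So $r(x_q,\bar y)\ge r'(x_w,\bar y)\ge\alpha$.

Hence $x_q$ fits every tuple.

**Running time.** All subsequences can be found by exhaustive search within the $N$ given facilities. For a given subsequence, each test above scans at most all facilities and all pairs of rows. ∎

### 5.2 Candidate sets

**Lemma 5.2.** Given a list $L\subseteq F$ with weights and a number $\delta\in(0,1)$, one can compute in time FPT$(k+h+1/\delta)$ a set $K\subseteq L$, of size bounded by a computable function of $k,h,\delta$, with the following property. For every $x\in L$ and every distribution on tuples that $x$ fits, some $x'\in K$ is at least as heavy as $x$ and fits a random tuple with probability at least $1-\delta$.

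*Proof.* For $x\in F$, let $B_x\subseteq F^{k-1}$ be the set of tuples that $x$ does not fit. These sets have VC-dimension less than $s=N(k,h,1)$. Otherwise there would be $s$ tuples and $s$ facilities such that the $j$-th facility fits the $j$-th tuple and no other. This contradicts Lemma 5.1 with $\nu=1$.

By the net theorem of Haussler and Welzl [18], there is a computable $\nu=O((s/\delta)\log(s/\delta))$ such that the support of every distribution contains at most $\nu$ tuples meeting each $B_x$ of probability greater than $\delta$.

Start with $K=L$. While $|K|\ge N(k,h,\nu)$, order that many members by nondecreasing weight and delete the one returned by Lemma 5.1. By induction over the deletions, for every $x\in L$ and any $\nu$ tuples that it fits, some $x'\in K$ is at least as heavy and fits them all. Apply this to the tuples given by the net theorem. Then $B_{x'}$ misses them, so it has probability at most $\delta$. ∎

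The set $K$ is computed without knowing the distribution.

**Corollary 5.3.** Problem 2 can be solved in time FPT$(k+h)$.

*Proof.* Apply Lemma 5.2 to each list, with equal weights and $\delta=1/2$. Using distributions supported on one tuple, the entries of any solution can be replaced by candidates one at a time. It therefore suffices to test all tuples of candidates. ∎

### 5.3 Submodular maximization under quotas

The algorithm and analysis in this subsection follow Inamdar [11], with Lemma 5.2 supplying the candidates.

**Theorem 5.4.** *Let $\psi:2^F\to\mathbb R_{\ge0}$ be monotone and submodular with $\psi(\emptyset)=0$, given by a value oracle. For every $\epsilon\in(0,1)$, a deterministic algorithm finds in time FPT$(k+h+1/\epsilon)$ a solution of Problem 2 with value at least $1-\frac1e-\epsilon$ times the maximum, whenever a solution exists.*

*Proof.* Put $\lambda=\lceil2/\epsilon\rceil$ and $\delta=1/(k\lambda)^2$. We fill a table with cells $(i,j)\in[k]\times[\lambda]$. An *outcome* picks one cell $(i,j_i)$ for each $i$, independently and uniformly. Let $R$ be the set of facilities in the picked cells, and let $R_{-i}$ be defined likewise with the $i$-th pick omitted.

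> **Algorithm 1.**
> 1. Start with an empty table. For $j=1,\dots,\lambda$ and then $i=1,\dots,k$:
>    - give each $x\in L_i$ the weight $\mathbb E[\psi(R_{-i}+x)-\psi(R_{-i})]$;
>    - compute $K\subseteq L_i$ by Lemma 5.2;
>    - branch over the members of $K$, writing the chosen one in cell $(i,j)$.
> 2. Return the best feasible outcome over all completed tables.

Expectations are computed by enumerating the $\lambda^k$ outcomes. The search tree has depth $k\lambda$ and bounded degree, which gives the running time.

**Feasibility.** Let $O=(o_1,\dots,o_k)$ be optimal. For the analysis, let $H$ be the random tuple of picked entries, where an empty cell $(i,j)$ stands for $o_i$. Initially $H=O$.

When cell $(i,j)$ is filled, consider the distribution of the other $k-1$ entries of $H$, conditioned on $o_i$ fitting them. If this event has probability zero, use the other entries of $O$ instead. Follow the branch of a candidate that Lemma 5.2 provides for $o_i$ and this distribution.

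The new cell is picked with probability $1/\lambda$, independently of the other entries. So the probability that $H$ is infeasible grows by at most $\delta/\lambda$. In the completed table, $R$ is the set of entries of $H$, and it is infeasible with probability at most $k\delta$.

**Value.** Let $R^j$ denote $R$ after round $j$, and put $V_j=\mathbb E\psi(R^j)$. Filling a cell increases $\mathbb E\psi(R)$ by the weight of its entry divided by $\lambda$. On our branch, this weight is at least that of $o_i$. By monotonicity and submodularity,
$$V_j-V_{j-1}\ge\frac1\lambda\sum_{i=1}^k\mathbb E[\psi(R^j+o_i)-\psi(R^j)]\ge\frac{\psi(O)-V_j}{\lambda}.$$
Therefore
$$V_\lambda\ge\bigl(1-(1+1/\lambda)^{-\lambda}\bigr)\psi(O)\ge\Bigl(1-\frac1e-\frac1\lambda\Bigr)\psi(O).$$

Each table entry $x$ is picked with probability at least $1/\lambda$, so $\psi(\{x\})\le\lambda V_\lambda$. Every outcome thus has value at most $k\lambda V_\lambda$. Infeasible outcomes contribute at most $k\delta\cdot k\lambda V_\lambda=V_\lambda/\lambda$ to the expectation. Some feasible outcome has value at least $(1-1/\lambda)V_\lambda$, as required. ∎

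### 5.4 FPT approximation algorithms for Div-$k$-Median and Div-$k$-Means

We obtain the lists by guessing leaders and radii, as in [4, 1].

**Theorem 5.5.** *For every $\epsilon>0$, Div-$k$-Median and Div-$k$-Means have randomized approximations with ratios $1+\frac2e+\epsilon$ and $1+\frac8e+\epsilon$ in time FPT$(k+h+1/\epsilon)$.*

*Proof.* Assume $\epsilon<1/2$. Let $z=1$ for the median objective and $z=2$ for the means objective.

With high probability, one can compute in polynomial time a *coreset* [19]. This is a set $C'\subseteq C$ of size $(k\log n/\epsilon)^{O(1)}$, with weights $\omega_c\ge0$, such that
$$\mathrm{cost}'(S)=\sum_{c\in C'}\omega_c\,d(c,S)^z$$
is within a factor $1\pm\epsilon$ of the cost of every $k$-set $S$. We may assume $\sum_c\omega_c\le2n$. To ensure this, include in the coreset computation $k$ dummy facilities at the same large distance from every point.

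Let $O=\{o_1,\dots,o_k\}$ be optimal. Guess $D=\max_{c\in C}d(c,O)$, and note that $D^z\le\mathrm{OPT}$. For each $i$, guess a client $c_i\in C'$ nearest to $o_i$. Also guess the smallest $\rho_i\ge d(c_i,o_i)$ in the set
$$\bigl(\{(1+\epsilon)^j\epsilon D/n:j\ge0\}\cap[0,2D]\bigr)\cup\{\infty\}.$$
There are $n^2(k\log n/\epsilon)^{O(k)}$ guesses, which is a fixed-parameter bound. Define
$$L_i=\{x\in F:d(x,c_i)\le\rho_i\},\qquad u_c=\min_i\,\bigl(d(c,c_i)+\rho_i\bigr)^z,\qquad U=\sum_{c\in C'}\omega_cu_c.$$

Consider the correct guess, for which $o_i\in L_i$. If $c\in C'$ is served by $o_i$, then $d(c_i,o_i)\le d(c,O)\le D$. Hence
$$u_c^{1/z}\le(3+\epsilon)\,d(c,O)+\epsilon D/n.$$
Minkowski's inequality gives $U\le(3^z+O(\epsilon))\,\mathrm{OPT}$.

The function
$$\psi(S)=\sum_{c\in C'}\omega_c\max\{0,\;u_c-d(c,S)^z\},\qquad\psi(\emptyset)=0,$$
is monotone and submodular. If $S$ meets every list, then $\mathrm{cost}'(S)=U-\psi(S)$. Theorem 5.4 therefore returns a feasible $S$ with
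$$\mathrm{cost}'(S)\le\Bigl(1-\frac1e-\epsilon\Bigr)\mathrm{cost}'(O)+\Bigl(\frac1e+\epsilon\Bigr)U\le\Bigl(1+\frac{3^z-1}{e}+O(\epsilon)\Bigr)\mathrm{OPT}.$$
Return the best solution over all guesses and rescale $\epsilon$. ∎

### 5.5 FPT approximation algorithm for Div-$k$-Supplier

**Theorem 5.6.** *Div-$k$-Supplier has a deterministic $3$-approximation in time FPT$(k+h)$.*

*Proof.* Guess the optimum $D$, and take a maximal set of clients at pairwise distance greater than $2D$. Their balls of radius $D$ are disjoint and each contains an optimal center, so there are at most $k$ of them. Use the facilities in these balls as lists, and let the remaining lists equal $F$. Corollary 5.3 finds a feasible set meeting every ball. Every client is within distance $2D$ of a selected client, and hence within $3D$ of a center. ∎

The three ratios cannot be improved in fixed-parameter time even with vacuous quotas. This holds under Gap-ETH for the median and means objectives [4], and under FPT $\ne$ W[2] for the supplier objective [1].

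### 5.6 The trichotomy and its consequences

*Proof of Theorem 3.2.* Part 1 is Proposition 4.2, and part 3 is Theorem 4.5. Part 2 follows from Proposition 4.3, Observation 3.1(c), and Theorems 5.5 and 5.6. ∎

Call a matrix parameter *composable* if it has two properties. It does not increase when rows or columns are deleted, repeated or permuted. Its value on a union of two families of groups is bounded by a function of its values on the two families. Examples are the number of distinct groups, the largest number of distinct groups containing one facility, the number of laminar layers, the VC-dimension, and $\iota$ itself.

**Corollary 5.7.** Assume FPT $\ne$ W[1]. Let $\pi$ be composable, and suppose one of the three problems has a deterministic approximation with some factor in time FPT$(k+\pi)$. Then $\iota$ is bounded by a function of $\pi$.

*Proof.* For each $p$, the matrices with $\pi\le p$ form a hereditary class. The parameter $\pi$ remains bounded on instances with three attributes from this class. By Theorem 4.5, the class is tame. ∎

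The same holds for randomized algorithms under the randomized form of the assumption. For sparse classes, the boundary is already exact with one attribute.

**Corollary 5.8.** Let $\mathcal M$ be hereditary. Suppose that, for some $q$, no matrix in $\mathcal M$ has an all-ones submatrix on $q$ distinct rows and $q$ distinct columns. If $\mathcal M$ contains $\mathsf P_1$, the three problems on matrices in $\mathcal M$ are W[1]-hard to approximate to any factor. Otherwise the optimal ratios above are achievable in time FPT$(k)$.

*Proof.* The patterns $\mathsf P_2,\mathsf P_3,\mathsf P_4$ and their complements violate the hypothesis. Apply Lemma 4.4 and Theorems 4.5, 5.5 and 5.6. ∎

Table 1 applies the classification to common attribute types. Bounded membership and planarity give tame classes because every pattern, and every complement of one, has facilities in arbitrarily many groups and a nonplanar incidence graph. Intervals give a wild class because the groups of $\mathsf P_4$ are intervals in the order $a_1,\dots,a_m,b_1,\dots,b_m$. In particular, quotas on thresholds of ordered attributes are fixed-parameter tractable, while quotas on arbitrary bands are not.

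**Table 1.** Approximability with a fixed number $\ell\ge3$ of attributes.

| Groups of one attribute | Class | Polynomial time | FPT$(k)$ |
|---|---|---|---|
| Boundedly many groups | bounded | constant factors | optimal ratios |
| Categories, hierarchies or thresholds | tame | NP-hard | optimal ratios |
| Boundedly many memberships per facility | tame | NP-hard | optimal ratios |
| Planar incidence graph, up to repetitions | tame | NP-hard | optimal ratios |
| Arbitrary intervals of an order | wild | NP-hard | W[1]-hard |
| Arbitrary pairs of facilities | wild | NP-hard | W[1]-hard |

## 6 Limitations, future work and open problems

**Limitations.** The bound in Lemma 5.1 comes from iterated Ramsey arguments and is extremely large. Our algorithms locate the boundary of tractability but are not practical. For few groups or for laminar attributes, the algorithms of [1, 5, 11] are much faster.

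**Future work.** It would be useful to know whether every tame class has efficiently computable candidate sets of size polynomial in $k/\delta$. For fixed $h$ and $\epsilon$, this would reduce the running time to $k^{O(k)}n^{O(1)}$.

**Open problems.** With one or two attributes, our algorithms still apply to every tame class. However, we prove hardness in that setting only for classes containing $\mathsf P_1$, and the remaining wild classes are not classified. A classification in which only lower quotas are allowed is also open, since our hardness proofs use both kinds of quotas.

## 7 Conclusions

The number of groups is not what makes diversity-aware clustering fixed-parameter intractable. Once three attributes are combined, tractability is decided by four patterns. A class containing one of them rules out every approximation unless FPT $=$ W[1]. A class avoiding all four permits any number of intersecting groups, with every quota met and with the same parameterized approximation ratios as clustering without quotas.
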